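\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\CML}{\mathsf{CML}}
\newcommand{\MOD}{\mathsf{MOD}}
\newcommand{\FOC}{\mathsf{FO{+}C}}
\newcommand{\MLC}{\mathsf{ML{+}C}}
\newcommand{\MLCG}{\mathsf{ML^{\forall}{+}C}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\simC}{\sim_{\#}}
\newcommand{\simG}{\approx_{\#}}
\newcommand{\msum}{\operatorname{\mathsf{sum}}}
\newcommand{\scan}{\operatorname{\mathsf{scan}}}
\newcommand{\some}{\operatorname{\mathsf{some}}}
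\newcommand{\inv}{\operatorname{inv}}
\newcommand{\abar}{\mathbf{a}}
\newcommand{\bbar}{\mathbf{b}}
\newcommand{\nubar}{\boldsymbol{\nu}}
\newcommand{\mubar}{\boldsymbol{\mu}}

\begin{document}

\title{Counting bisimulation and first-order logic with counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
Otto~\cite{Otto} identified graded modal logic as the fragment of
first-order logic that is invariant under counting bisimulation over
finite Kripke structures. We lift this characterisation to
\emph{first-order logic with counting}, $\FOC$. Over finite structures,
a formula of $\FOC$ is invariant if, and only if, it is equivalent to a
formula in the modal fragment of $\FOC$. For quantifier rank $q$, the
optimal nesting depth is $2^q-1$. This holds for forward modalities,
for two-way modalities and over undirected graphs. If invariance under
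a bounded number of rounds is assumed, the characterisation extends to
all properties in $\TC$, and to global counting. For global counting
over directed structures that assumption cannot be dropped. Finally, in
the forward setting, modalities that merely test numbers of successors
suffice for the extension of first-order logic by a cardinality
quantifier precisely if the quantifier is periodic.

\section{Modal back-and-forth with counting terms}

All structures are \emph{finite} Kripke structures
$\M=(W,(E_i),(P_j))$ over a finite signature of agents $i$ and
propositions $P_1,\ldots,P_J$. We treat three settings in parallel,
each with its own set $D$ of \emph{directions}.
\begin{itemize}
\item[--] \emph{Forward}, as in~\cite{Otto}: the directions are the
agents, and no direction has a reverse.
\item[--] \emph{Two-way}: every agent $i$ gives two directions $i$ and
$i^-$, each the \emph{reverse} of the other, and $E_{i^-}$ is the
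converse of $E_i$.
\item[--] \emph{Undirected}: only structures with symmetric and
irreflexive $E_i$ are admitted. The directions are the agents, and each
is its own reverse.
\end{itemize}
The set of $d$-successors of a world $u$ is $E_d[u]$. Invariance and
logical equivalence always refer to the finite pointed structures
admitted in the setting at hand.

\begin{defi}
The \emph{$0$-type} of a world is its atomic type. Its
\emph{$(k+1)$-type} consists of its $0$-type and, for each $d\in D$,
the multiset of the $k$-types of its $d$-successors. We write
$\M,w\simC^k\M',w'$ if $w$ and $w'$ have the same $k$-type, and
$\M,w\simG^k\M',w'$ if in addition every $k$-type is realised equally
often in $\M$ and in $\M'$. The relations $\simC$ and $\simG$ are the
respective intersections over all $k$.
\end{defi}

The $(k+1)$-type determines the $k$-type. On finite structures,
$\simC$ and $\simC^k$ are the counting (or graded) bisimilarity
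of~\cite{Otto} and its $k$-round approximation, and $k$-types are the
colours after $k$ rounds of colour refinement. We call $\simG$ the
\emph{global} variant.

A map $f$ that preserves atomic types is \emph{locally bijective at
$u$} if it maps $E_d[u]$ bijectively onto $E_d[f(u)]$ for all $d$. If
this holds at all worlds reachable from $u$ in fewer than $k$ steps,
then $u$ and $f(u)$ have the same $k$-type, by induction on $k$.

\medskip
The logic $\FOC$ has world variables $x,y,\ldots$ and number variables
$\nu,\mu,\ldots$, the latter ranging over $\N$. Its terms and formulae are
\[
\begin{array}{rcl}
t&::=&\nu\mid 0\mid 1\mid t+t'\mid t\cdot t'\mid[\phi]\mid
\sum_{\nu<t}t'\mid\sum_x t,\\[1ex]
\phi&::=&x=y\mid E_ixy\mid P_jx\mid t\leq t'\mid R(t_1,\ldots,t_k)\mid
\neg\phi\mid\phi\wedge\phi'.
\end{array}
\]
Here $[\phi]\in\{0,1\}$ is the truth value of $\phi$, the sum
$\sum_x$ ranges over all worlds, and $\nu$ is not free in the bound of
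$\sum_{\nu<t}$. The symbol $R$ ranges over a fixed set $\mathcal N$ of
relations on $\N$. All results on $\FOC$ hold for every $\mathcal N$,
including $\mathcal N=\emptyset$, with the same $\mathcal N$ in all
logics. This is a notational variant of the usual logic
(cf.~\cite{Grohe}): a counting term is an iterated sum of truth values,
and $\sum_x t$ counts the pairs $(x,\nu)$ with $\nu<t$.

The \emph{quantifier rank} is the nesting depth of the operators
$\sum_x$; sums over numbers are not charged. Reading $\exists x\phi$ as
$\sum_x[\phi]\geq1$ embeds $\FO$ with its usual rank. Formulae written
$\phi(x)$ have no free number variables.

An \emph{order-invariant} formula may also use a linear order on $W$,
provided that its truth value does not depend on the choice of that
order. Order-invariant $\FOC$ defines exactly the properties in $\TC$:
uniform $\TC$ if $\mathcal N=\emptyset$, and non-uniform $\TC$ if
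$\mathcal N$ contains all relations~\cite{BIS,Grohe}. Unless we say
otherwise, formulae do not use an order.

\begin{defi}
The \emph{modal fragment} $\MLC$ has no world variables. Its terms and
formulae are evaluated at a world, under an assignment to the number
variables. Its atoms about worlds are the propositions $P_j$. In place
of $\sum_x t$ it has terms $\msum_d t$ for $d\in D$, whose value at $u$
is the sum of the values of $t$ at the worlds in $E_d[u]$. All other
rules are those of $\FOC$. The logic $\MLCG$ also has terms
$\msum_\forall t$, which sum over all of $W$. In both logics,
\emph{nesting depth} counts only the operators $\msum_d$ with $d\in D$.
\end{defi}

Graded modal logic $\CML$ is contained in $\MLC$, since
$\Diamond_d^{\geq k}\phi$ is $\msum_d[\phi]\geq k$; the number $k$ is
the \emph{grade} of this modality. The standard translation gives
$\MLC\subseteq\MLCG\subseteq\FOC$. Note that $\MLC$ has no access to
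the size of the structure.

Bounded quantifiers over numbers, definitions by cases, truncated
subtraction, quotient, remainder, $\gcd$ and $\mathrm{lcm}$ are all
definable by bounded sums. For instance
$\lfloor a/b\rfloor=\sum_{\nu<a}[(\nu+1)b\leq a]$ for $b\geq1$. The
term $\sum_{\nu<t+1}[\nu=t]\cdot t'$ evaluates $t'$ with $\nu$ set to
the value of $t$ at the current world. This is what we mean whenever we
insert a term for a number variable. None of these devices adds to the
nesting depth.

\begin{lem}\label{invariance}
Terms and formulae of nesting depth at most $k$ are invariant under
$\simC^k$ if they belong to $\MLC$, and under $\simG^k$ if they belong
to $\MLCG$.
\end{lem}

\begin{proof}
Fix $\M$ and $\M'$, with equal numbers of realisations of all $k$-types
in the second case. By syntactic induction, an expression of depth at
most $j\leq k$ has the same value at any two worlds of the same
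$j$-type, under every assignment. For $\msum_d$ use a bijection between
the successor sets that preserves $(j-1)$-types. For $\msum_\forall$
use a bijection between the universes that preserves $k$-types. The
other cases are immediate.
\end{proof}

\begin{exam}
The property that $x$ has two distinct successors of the same $2$-type
is $\simC$-invariant. It is easily defined in $\FOC$, by picking two
successors and comparing counts. A modal formula cannot hold on to two
worlds at once. Nor can it store a $2$-type outright: its numbers are
polynomial in $|W|$, while exponentially many $2$-types occur in
structures of that size. That the property is nevertheless definable in
$\MLC$ is an instance of Theorem~\ref{main}.
\end{exam}

A \emph{walk} of length $k$ from $w$ is a sequence
$v_0,d_1,v_1,\ldots,d_k,v_k$ with $v_0=w$ and
$v_j\in E_{d_j}[v_{j-1}]$. It is \emph{reduced} if there is no $j\geq2$
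such that $d_j$ is the reverse of $d_{j-1}$ and $v_j=v_{j-2}$. The
\emph{unravelling} $\T^\ell$ of $\M,w$ is the tree of reduced walks of
length at most $\ell$, pointed at the trivial walk $\varepsilon$. A walk
has the atomic type of its endpoint. Its reduced one-step extensions in
direction $d$ are $d$-successors of it, and it is their successor in the
reverse direction, if there is one. There are no other edges. The
endpoint map is locally bijective at all walks of length less than
$\ell$, so
\begin{equation}\label{unravel}
\T^\ell,\varepsilon\;\simC^\ell\;\M,w.
\end{equation}

\section{Characterisation theorems through upgrading}

\begin{theo}\label{main}
In each of the three settings, the following are equivalent for
$\phi(x)\in\FOC$ of quantifier rank $q$:
\begin{itemize}
\item[(i)] $\phi$ is invariant under $\simC$ over finite structures;
\item[(ii)] $\phi$ is equivalent over finite structures to some
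$\phi'\in\MLC$.
\end{itemize}
Such a $\phi'$, of nesting depth at most $2^q-1$, can be computed from
$\phi$. This bound on the depth is optimal.
\end{theo}

With a bound on the number of rounds in the hypothesis, we can also
admit an order and global counting.

\begin{theo}\label{tc}
In each of the three settings, let $\phi(x)\in\FOC$ be order-invariant
and let $\ell\in\N$. Over finite structures:
\begin{itemize}
\item[(a)] $\phi$ is invariant under $\simC^\ell$ if, and only if, it
is equivalent to a formula of $\MLC$ of nesting depth at most $\ell$;
\item[(b)] if $\phi$ is invariant under $\simG^\ell$, then it is
equivalent to a formula of $\MLCG$ of nesting depth at most $\ell+1$.
\end{itemize}
So $\MLC$ and $\MLCG$ define exactly those properties in $\TC$ that are
invariant under some $\simC^\ell$ and under some $\simG^\ell$,
respectively. (Take $\mathcal N=\emptyset$ for uniform $\TC$, and all
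relations for non-uniform $\TC$.)
\end{theo}

The third theorem explains why the modal side needs number variables.
For $S\subseteq\N^k$, the \emph{cardinality quantifier}
$Q_Sx(\psi_1,\ldots,\psi_k)$ says that the numbers of worlds satisfying
$\psi_1,\ldots,\psi_k$ form a tuple in $S$. The \emph{one-step
modality} $\Diamond_i^S(\psi_1,\ldots,\psi_k)$ says the same about the
numbers of $i$-successors. Call $S$ \emph{periodic} if, for some $t$
and some $p\geq1$, membership in $S$ is unaffected by adding $p$ to a
coordinate that is at least $t$. We write $\FO(\MOD_p)$ and
$\CML(\MOD_p)$ for the extensions by quantifiers and modalities that
test the residue of a count modulo $p$.

\begin{theo}\label{onestep}
In the forward setting, over finite structures:
\begin{itemize}
\item[(a)] every $\simC$-invariant $\phi(x)\in\FO(\MOD_p)$ of
quantifier rank $q$ is equivalent to a formula of $\CML(\MOD_p)$ with
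nesting depth at most $2^q-1$ and grades at most $q$;
\item[(b)] the $\simC$-invariant formulae of $\FO(Q_S)$, in all
signatures, are expressible in the modal logic with all one-step
modalities if, and only if, $S$ is periodic.
\end{itemize}
\end{theo}

The case $p=1$ of (a) is the expressive completeness half of Otto's
theorem for finite structures, with an explicit bound on the grades.
By (b), one-step modalities fail already for the comparison of two
cardinalities.

The proof in~\cite{Otto} upgrades $\simC$-invariance to invariance
under an equivalence of \emph{finite index}, and then takes a
disjunction of characteristic formulae. For $\FOC$ the depth can still
be bounded, as we show in this section. The index remains infinite,
however, and Section~\ref{naming} supplies a replacement for the
characteristic formulae.

Distances below are taken in the undirected graph underlying the union
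of the $E_i$. We write $N^r(\abar)$ for the set of worlds at distance
at most $r$ from $\abar$, and for the induced substructure. The first
two lemmas are known (cf.~\cite{Libkin,OttoAPAL}); we include short
proofs.

\begin{lem}\label{local}
If $N^{2^q-1}(a),a\cong N^{2^q-1}(b),b$ for two worlds of the same
structure, then $a$ and $b$ satisfy the same $\phi(x)\in\FOC$ of rank
at most $q$.
\end{lem}

\begin{proof}
Put $r_k=2^k-1$. Call tuples $\abar,\bbar$ \emph{$k$-matched} if their
index set can be partitioned into clusters $C$ such that
\begin{itemize}
\item[--] for each $C$ there is an isomorphism
$f_C\colon N^{r_k}(\abar_C)\to N^{r_k}(\bbar_C)$ that maps the subtuple
$\abar_C$ to $\bbar_C$;
\item[--] distinct clusters have distance greater than $2^k$, in
$\abar$ and in $\bbar$.
\end{itemize}
Matched tuples satisfy the same atoms. We claim that for
$(k+1)$-matched $\abar,\bbar$ there is a permutation $f$ of $W$ such
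that $\abar c$ and $\bbar f(c)$ are $k$-matched for every $c$.

The sets $N^{2^k}(\abar_C)$ are pairwise disjoint, as are the sets
$N^{2^k}(\bbar_C)$, and $f_C$ maps the former onto the latter. Since
$2^k+r_k=r_{k+1}$, for $c\in N^{2^k}(\abar_C)$ the map $f_C$ restricts
to an isomorphism from $N^{r_k}(c)$ onto $N^{r_k}(f_C(c))$. On these
sets the $f_C$ thus form a partial injection that preserves the
isomorphism types of pointed $r_k$-neighbourhoods. As $W$ is finite, it
extends to a permutation $f$ with the same property.

If $c\in N^{2^k}(\abar_C)$, let $c$ join the cluster $C$. Its distance
from the other clusters exceeds $2^{k+1}-2^k=2^k$, and the same is true
of $f(c)$. Otherwise $c$ and $f(c)$ have distance greater than $2^k$
from $\abar$ and $\bbar$, respectively, and form a new cluster. This
proves the claim.

By syntactic induction, terms and formulae of rank at most $k$ now
agree on $k$-matched tuples, under every assignment to the number
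variables. In the case of $\sum_x t$, reindex the sum by $f$.
\end{proof}

\begin{lem}\label{cover}
For every $\M,w$ and $\ell$ there is a finite $\M^*,w^*\simC\M,w$,
admitted in the same setting, with
$N^\ell(w^*),w^*\cong\T^\ell,\varepsilon$.
\end{lem}

\begin{proof}
In the forward setting take the disjoint union of $\T^\ell$ and $\M$,
and give each walk of length $\ell$ the successors that its endpoint
has in $\M$.

In the other settings let $X$ be the universe of $\T^{\ell+1}$.
Consider an edge $e=(u,v)\in E_i$, taking one orientation of each edge
in the undirected setting. The $E_i$-edges of $\T^{\ell+1}$ from walks
ending in $u$ to walks ending in $v$ form a partial injection on $X$.
Extend it to a permutation $\pi_{i,e}$. Let $\M^*$ have universe
$W\times X$, atomic types according to the first component, and
$E_i$-edges from $(u,s)$ to $(v,\pi_{i,e}(s))$, symmetrised in the
undirected setting.

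The projection to $W$ is locally bijective everywhere, so
$w^*=(w,\varepsilon)$ is $\simC$-equivalent to $w$. The map
$s\mapsto(\mathrm{end}(s),s)$ is an injective homomorphism from
$\T^{\ell+1}$ to $\M^*$. A walk of length at most $\ell$ has as many
successors in each direction as its image has, so no further edges meet
that image. Hence $N^\ell(w^*)$ is a copy of $\T^\ell$.
\end{proof}

\begin{lem}[upgrading]\label{upgrade}
Let $\phi(x)\in\FOC$ be $\simC$-invariant and of rank $q$, and put
$\ell=2^q-1$. Then $\M,w\models\phi$ if, and only if,
$\T^\ell,\varepsilon\models\phi$.
\end{lem}

\begin{proof}
With $\M^*$ from Lemma~\ref{cover} and $\oplus$ for disjoint union,
\[
\begin{array}{rcll}
\M,w\models\phi
&\Leftrightarrow&\M^*\oplus\T^\ell,w^*\models\phi&\mbox{(invariance)}\\
&\Leftrightarrow&\M^*\oplus\T^\ell,\varepsilon\models\phi
&\mbox{(Lemma~\ref{local})}\\
&\Leftrightarrow&\T^\ell,\varepsilon\models\phi&\mbox{(invariance).}
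\end{array}
\]
\end{proof}

\section{Expressive completeness through naming}\label{naming}

The plan is to give short numerical names to the types that occur in
the given structure. From these names a modal formula builds an
equivalent structure out of tuples of numbers, and evaluates $\phi$
there.

Fix $\ell$. We treat a \emph{local} case, for $\MLC$, and a
\emph{global} case, for $\MLCG$. For $k\leq\ell$ we define a set
$B_k\subseteq W$ and an operator $\scan_k$. In the local case, $B_k$
consists of the endpoints of walks of length at most $\ell-k$ from $w$,
and
\[
\scan_\ell t:=t,\qquad
\scan_k t:=t+\sum_{d\in D}\msum_d\scan_{k+1}t\quad(k<\ell).
\]
In the global case, $B_k=W$ and $\scan_k t:=\msum_\forall t$.

In both cases $w\in B_\ell\subseteq\cdots\subseteq B_0$, and successors
of worlds in $B_{k+1}$ lie in $B_k$. Evaluated at $w$, the term
$\scan_k t$ sums $t$ over $B_k$, each world being counted at least
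once. So the formula $\some_k\psi:=(\scan_k[\psi]\geq1)$ says at $w$
that $\psi$ holds somewhere in $B_k$. If $\psi$ has depth at most $k$,
then $\some_k\psi$ has depth at most $\ell$. Let $n$ be the value at
$w$ of the term $(\scan_0 1)+2^J+|D|$. In particular $n\geq|B_0|$.

We use number variables $p$ and $a_{k,d}$, for $k<\ell$ and $d\in D$,
as \emph{parameters}. Put
$\inv(z):=\sum_{\nu<p}\nu\cdot[\nu z\bmod p=1]$. For prime $p$ this is
the inverse of $z$ in $\mathbb F_p$, or $0$ if $p$ divides $z$. Define
the \emph{codes} $c_k$, and the numbers of successors with code $h$, by
\[
\begin{array}{rcl}
c_0&:=&\sum_{j=1}^J2^{j-1}[P_j],\\[1ex]
c_{k+1}&:=&\bigl(c_0+\sum_{d\in D}\msum_d\inv(a_{k,d}+c_k)\bigr)\bmod p,\\[1ex]
\deg_{k,d}(h)&:=&\msum_d[c_k=h].
\end{array}
\]
The term $c_k$ belongs to $\MLC$ and has depth at most $k$, so its
value depends only on the parameters and the $k$-type. Call the
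parameters \emph{faithful} at $w$ if $p>n$ and, for all $k\leq\ell$,
worlds in $B_k$ with the same value of $c_k$ have the same $k$-type.

\begin{lem}[naming]\label{names}
There are faithful parameters with $p\leq2n^3$ and all $a_{k,d}<p$.
Faithfulness is defined at $w$ by a formula of depth at most $\ell$.
\end{lem}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $n^3<p\leq2n^3$. The
code $c_0$ separates $0$-types. Suppose that the parameters below level
$k$ have been fixed so that $c_k$ separates $k$-types on $B_k$. Choose
the $a_{k,d}$ independently and uniformly from $\mathbb F_p$.

Let $u,v\in B_{k+1}$ have different $(k+1)$-types, and let
$\delta_d(h)$ be the difference between the values of $\deg_{k,d}(h)$
at $u$ and at $v$. If all $\delta_d(h)$ vanish, then $u$ and $v$ differ
in their atomic types, and
$c_{k+1}(u)-c_{k+1}(v)\equiv c_0(u)-c_0(v)\not\equiv0\pmod p$.

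Otherwise pick $d$ such that $H=\{h:\delta_d(h)\neq0\}$ is non-empty,
and fix the parameters of the other directions. We have $|H|\leq n$,
and $0<|\delta_d(h)|\leq n<p$ for $h\in H$. For $a=a_{k,d}\notin-H$,
\[
c_{k+1}(u)-c_{k+1}(v)=\gamma+\sum_{h\in H}\frac{\delta_d(h)}{a+h}
\qquad\mbox{in }\mathbb F_p,
\]
where $\gamma$ does not depend on $a$. Multiplying the right-hand side
by $\prod_{h\in H}(a+h)$ gives a polynomial in $a$ of degree at most
$|H|$. This polynomial does not vanish at the points of $-H$, so it has
at most $n$ roots. Together with $-H$, at most $2n$ values of $a$ can
give $u$ and $v$ the same code.

There are fewer than $n^2/2$ pairs $\{u,v\}$. The probability of any
collision is therefore less than $n^3/p<1$, and some choice makes
$c_{k+1}$ separate $(k+1)$-types on $B_{k+1}$.

For definability, let $p>n$ be arbitrary. Then the parameters are
faithful if, and only if, the following holds for every $k<\ell$: on
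$B_{k+1}$, the value of $c_{k+1}$ determines the values of $c_0$ and of
all $\deg_{k,d}(h)$ with $h<p$. This condition is necessary by
Lemma~\ref{invariance}, and sufficient by induction on $k$. All the
values concerned are less than $p$. So $c_{k+1}$ determines such a term
$t$ precisely if, for all $g,\mu,\mu'<p$,
\[
\some_{k+1}(c_{k+1}=g\wedge t=\mu)\;\wedge\;
\some_{k+1}(c_{k+1}=g\wedge t=\mu')\;\rightarrow\;\mu=\mu'.
\]
These formulae, and the condition $p>n$, have depth at most $\ell$.
\end{proof}

Faithful codes let $w$ refer to other worlds by name. Let $t$ be a term
of $\MLC$, of depth at most $k$, whose values on $B_k$ are less than
$p$. Then the \emph{look-up}
\[
t\langle k,h\rangle:=\sum_{\mu<p}\mu\cdot[\some_k(c_k=h\wedge t=\mu)]
\]
has depth at most $\ell$. At $w$ it returns the common value of $t$ at
the worlds of $B_k$ with $c_k=h$, provided that there are any.

A \emph{presentation} consists of modal formulae $U(\nubar)$,
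$V(\nubar)$, $P_j^*(\nubar)$ and $E_i^*(\nubar,\mubar)$. Here
$\nubar,\mubar$ are tuples of number variables of one fixed length, and
the parameters may also occur free. Evaluated at $w$ with faithful
parameters, a presentation describes an ordered pointed structure. Its
universe is the set of tuples with entries below $p$ that satisfy $U$,
in lexicographic order. Its relations are given by the $P_j^*$ and
$E_i^*$, and $V$ is required to single out its distinguished element.

\begin{lem}\label{simulate}
From a presentation of depth at most $\lambda$, where
$\lambda\geq\ell$, and a formula $\phi(x)\in\FOC$ that may use the
order, one can compute a modal formula $\phi'$ of depth at most
$\lambda$ with the following property. It is true at $\M,w$ if all
structures presented there satisfy $\phi$, and false if none does. In
the local case, for a presentation in $\MLC$, it belongs to $\MLC$.
\end{lem}

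\begin{proof}
Obtain $\phi^*(\nubar)$ from $\phi(x)$ as follows. Replace each world
variable by a tuple of fresh number variables, and each sum $\sum_y t$
by $\sum_{\mubar<p}[U(\mubar)]\cdot t^*$. Replace the atoms by $P_j^*$,
$E_i^*$, componentwise equality and lexicographic comparison. No
modality is placed around any formula of the presentation, so all of
them are evaluated at $w$. Hence $\phi^*$ has depth at most $\lambda$
and expresses $\phi$ in the presented structure. By Lemma~\ref{names}
we may take
\[
\phi':=\exists p\leq2n^3\;\exists\abar<p\;
\bigl(\mbox{faithful}(p,\abar)\wedge
\exists\nubar<p\,(U(\nubar)\wedge V(\nubar)\wedge\phi^*(\nubar))\bigr).
\qedhere
\]
\end{proof}

\begin{lem}\label{tree}
In the local case there is a presentation in $\MLC$, of depth at most
$\ell$, which for all $\M,w$ and all faithful parameters describes a
copy of $\T^\ell,\varepsilon$.
\end{lem}

\begin{proof}
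Number the directions $1,\ldots,|D|$, and let $h_0$ be the value of
$c_\ell$ at $w$. The universe consists of the tuples
$(d_1,h_1,m_1,\ldots,d_k,h_k,m_k)$ with $k\leq\ell$ and all $d_j\in D$,
padded with zeros to length $3\ell$, such that for $1\leq j\leq k$
\[
m_j+b_j\;<\;\bigl(\deg_{\ell-j,d_j}(h_j)\bigr)
\langle\ell-j+1,h_{j-1}\rangle.
\]
Here $b_j=1$ if $j\geq2$, $d_j$ is the reverse of $d_{j-1}$, and
$c_{\ell-j}\langle\ell-j+2,h_{j-2}\rangle=h_j$. Otherwise $b_j=0$. With
a finite case distinction on $k$ and the $d_j$, this is a formula of
depth at most $\ell$. The root is the zero tuple, edges are given by
one-step extension as in $\T^\ell$, and the atomic type is read off
$c_0\langle\ell-k,h_k\rangle$.

We match reduced walks with tuples by induction on their length, in
such a way that $h_j=c_{\ell-j}(v_j)$ throughout. Suppose that a walk
$v_0,d_1,\ldots,v_{j-1}$ has been matched, and fix $d_j$ and $h_j$.
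Since $v_{j-1}\in B_{\ell-j+1}$, the look-up on the right returns the
number of $d_j$-successors of $v_{j-1}$ with $c_{\ell-j}=h_j$. For
$j\geq2$ we have $v_{j-2}\in B_{\ell-j+2}$, so $b_j=1$ precisely if one
of these successors is excluded because the extension would not be
reduced. The reduced extensions with these $d_j$ and $h_j$ are thus as
many as the admissible values of $m_j$. Match them in any way. The
resulting bijection is an isomorphism.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{tc}(a)]
Modal formulae are invariant by Lemma~\ref{invariance}. For the
converse, $\phi$ has the same truth value in $\M,w$ as in
$\T^\ell,\varepsilon$. In Theorem~\ref{main} this is
Lemma~\ref{upgrade}, for $\ell=2^q-1$. In Theorem~\ref{tc}(a) it
follows from~(\ref{unravel}), whatever order is put on $\T^\ell$.
Lemmas~\ref{simulate} and~\ref{tree} now yield an equivalent
$\phi'\in\MLC$ of depth at most $\ell$.

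For optimality put $\theta_0(x,y):=x=y\vee Exy$ and $\phi_0(x):=Px$, and
\[
\theta_{k+1}(x,y):=\exists z(\theta_k(x,z)\wedge\theta_k(z,y)),\qquad
\phi_{k+1}(x):=\exists y(\theta_k(x,y)\wedge\phi_k(y)).
\]
Then $\phi_q$ has rank $q$ and says that $P$ is reachable within
$\ell=2^q-1$ steps, which is $\simC$-invariant. For $q\geq1$ take two
paths with $\ell$ edges, with $P$ at the far end of one and nowhere
else. Their starting points are $\simC^{\ell-1}$-equivalent but
disagree on $\phi_q$.
\end{proof}

In the global case we cannot pass to a tree, as the number of worlds of
each type has to be kept. Instead we rebuild the edges between any two
type classes from their number alone, spreading them as evenly as
possible. Write $[a]=\{0,\ldots,a-1\}$. For $m\in[a]$ let
$\Delta_{a,o,e}(m)$ be the number of integers in the interval $[o,o+e)$
that are congruent to $m$ modulo $a$.

\begin{lem}\label{blocks}
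Let $a,b\geq1$ and $o,o',e\in\N$.
\begin{itemize}
\item[(a)] If $e\leq ab$, there is a relation $R\subseteq[a]\times[b]$
with left degrees $\Delta_{a,o,e}$ and right degrees $\Delta_{b,o',e}$.
\item[(b)] If $e\leq a(a-1)$ is even, there is a symmetric irreflexive
relation on $[a]$ with degrees $\Delta_{a,o,e}$.
\end{itemize}
Both relations are defined from these numbers by fixed formulae that
use only arithmetic and bounded sums.
\end{lem}

\begin{proof}
(a) Put $L=\mathrm{lcm}(a,b)$ and $G=\gcd(a,b)$. Let $R$ consist of the
pairs
\[
\bigl((o+z)\bmod a,\;
(o'+z+\lfloor z/L\rfloor-\lfloor e/L\rfloor)\bmod b\bigr),\qquad z<e.
\]
Suppose that $z$ and $z'$ give the same pair. Then $z\equiv z'$ modulo
$a$, hence modulo $G$, and so
$\lfloor z/L\rfloor\equiv\lfloor z'/L\rfloor$ modulo $G$. Both
quotients are less than $G$, because $z,z'<ab=LG$, so they are equal.
Then $z\equiv z'$ also modulo $b$, hence modulo $L$, and $z=z'$. Thus
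the $e$ pairs are distinct, and the left degrees are as required.

For the right degrees, the shift $\lfloor z/L\rfloor-\lfloor e/L\rfloor$
is constant on each complete run $[tL,(t+1)L)\subseteq[0,e)$, and such
a run meets all residues modulo $b$ equally often. On the remaining $z$
the shift is zero. So the shift does not affect the degrees.

(b) Write $e=ka+r$ with $0\leq r<a$. If $k=a-1$, then $r=0$ and the
complete graph will do. Let $k\leq a-2$. For $2t<a$ let $Z_t$ be the
$2t$-regular graph that joins residues modulo $a$ with difference
$\pm1,\ldots,\pm t$.

If $k$ is even, so is $r$. Add to $Z_{k/2}$ the disjoint edges
$\{m,m+\lfloor a/2\rfloor\}$ for $m<r/2$. They are new because
$\lfloor a/2\rfloor>k/2$. If $k$ is odd, then $a-r$ is even. Remove
from $Z_{(k+1)/2}$ the disjoint edges $\{2m,2m+1\}$ for $m<(a-r)/2$.

Either way, $r$ vertices have degree $k+1$ and the others have degree
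$k$. List the former before the latter, each group in increasing order,
and rename the vertex in position $z\in[a]$ as $(o+z)\bmod a$. The
degrees are now $\Delta_{a,o,e}$. The position of a vertex is defined
by counting those listed before it. All other steps in (a) and (b) are
explicit bounded arithmetic.
\end{proof}

\begin{lem}\label{global}
In the global case there is a presentation in $\MLCG$, of depth at most
$\ell+1$, which for all $\M,w$ and all faithful parameters describes an
admitted structure that is $\simG^\ell$-equivalent to $\M,w$.
\end{lem}

\begin{proof}
Let $C_h$ be the set of worlds with $c_\ell=h$. Its size is
$s_h:=\msum_\forall[c_\ell=h]$. The universe consists of the pairs
$(h,m)$ with $m<s_h$, the atomic type of $(h,m)$ is given by
$c_0\langle\ell,h\rangle$, and the distinguished element is
$(c_\ell(w),0)$. For $\ell=0$ no edges are needed. For $\ell\geq1$ put
\[
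\begin{array}{rcl}
\hat h&:=&c_{\ell-1}\langle\ell,h\rangle,\\[.5ex]
e_d(h,h')&:=&\msum_\forall\bigl([c_\ell=h]\cdot\msum_d[c_\ell=h']\bigr),\\[.5ex]
o_d(h,h')&:=&\sum_{f<h'}[\hat f=\hat h']\cdot e_d(h,f).
\end{array}
\]
So $\hat h$ is the code of the $(\ell-1)$-type of the worlds in $C_h$,
and $e_d(h,h')$ is the number of $d$-edges from $C_h$ to $C_{h'}$. All
these terms have depth at most $\ell+1$. We define the edges so that,
for all $d$ and all non-empty classes $C_h,C_{h'}$,
\begin{equation}\label{degrees}
(h,m)\mbox{ has }\Delta_{s_h,\,o_d(h,h'),\,e_d(h,h')}(m)
\mbox{ many $d$-successors of the form }(h',m').
\end{equation}
For each agent $i$ and each pair $h,h'$, apply Lemma~\ref{blocks}(a)
with $a=s_h$, $b=s_{h'}$, $e=e_i(h,h')$ and $o=o_i(h,h')$, as follows.
\begin{itemize}
\item[--] In the forward setting take $o'=0$.
\item[--] In the two-way setting take $o'=o_{i^-}(h',h)$, noting that
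$e_{i^-}(h',h)=e$.
\item[--] In the undirected setting do this only for $h<h'$, with
$o'=o_i(h',h)$, and symmetrise. For $h=h'$ the number $e$ is even and
at most $s_h(s_h-1)$, and we use Lemma~\ref{blocks}(b).
\end{itemize}
This achieves~(\ref{degrees}).

Now fix $h$, $d$ and a number $g$. All worlds in $C_h$ have the same
number $K$ of $d$-successors with $c_{\ell-1}=g$. As $h'$ runs through
the codes with $\hat h'=g$, the intervals of length $e_d(h,h')$
starting at $o_d(h,h')$ partition $[0,s_hK)$. This interval meets every
residue modulo $s_h$ exactly $K$ times. By~(\ref{degrees}), each
$(h,m)$ has exactly $K$ many $d$-successors $(h',m')$ with $\hat h'=g$.

For $k<\ell$, the $k$-type of the worlds in $C_{h'}$ is determined by
$\hat h'$. It follows by induction on $k\leq\ell$ that $(h,m)$ has the
same $k$-type as the worlds in $C_h$. As there are $s_h$ pairs $(h,m)$,
the two structures are $\simG^\ell$-equivalent.
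\end{proof}

\begin{proof}[Proof of Theorem~\ref{tc}(b)]
By Lemma~\ref{global} and invariance, every presented structure agrees
with $\M,w$ on $\phi$. Apply Lemma~\ref{simulate}. The last sentence of
the theorem follows from (a), (b), Lemma~\ref{invariance} and the
description of $\TC$ by order-invariant $\FOC$.
\end{proof}

Grohe~\cite[Theorem~1.1]{Grohe} proved that a unary query on labelled
undirected graphs is computed by a polynomial-weight bounded-depth
family of graph neural networks with rpl-approximable activations if,
and only if, it is definable in the guarded fragment of $\FOC$ with
arbitrary numerical relations. That fragment lies between $\MLC$ and
$\FOC$. Theorems~\ref{main} and~\ref{tc}(a) therefore give the
following.

\begin{cor}
For a $\simC$-invariant unary query on finite labelled undirected
graphs, the following are equivalent:
\begin{itemize}
\item[(i)] it is computed by such a family of networks;
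\item[(ii)] it is definable in $\FOC$ with arbitrary numerical relations;
\item[(iii)] it is in non-uniform $\TC$ and invariant under some
$\simC^\ell$.
\end{itemize}
\end{cor}

\section{Limits of the characterisations}

\begin{proof}[Proof of Theorem~\ref{onestep}]
(a) We may assume $q\geq1$. Put $\ell=2^q-1$. Define \emph{truncated}
$k$-types like $k$-types, but record of each multiplicity $z$ only
$\min(z,q)$ and $z\bmod p$. There are finitely many truncated
$\ell$-types. By induction on $\ell$, each is defined by a formula of
$\CML(\MOD_p)$ of depth at most $\ell$ with grades at most $q$. As
$\FO(\MOD_p)$ embeds in $\FOC$ with the same rank,
Lemma~\ref{upgrade} applies. So it suffices to show that two
unravellings of depth $\ell$ agree on $\phi$ if their roots have the
same truncated $\ell$-type.

Label a node at depth $j$ by its truncated $(\ell-j)$-type and the
agent on its incoming edge, if any. Consider a tuple in each tree,
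consisting of the root and $k$ further entries. Call the tuples
\emph{matched} if they correspond under a label-preserving isomorphism
between their closures $A$ and $A'$ under ancestors. Matched tuples
satisfy the same atoms.

Let $k<q$. Classify the nodes of the first tree by their last ancestor
in $A$ (the node itself if it is in $A$) and by the sequence of labels
from there on. Do the same in the second tree. Nodes from corresponding
classes extend the tuples to matched tuples.

Modulo $p$, the size of a class is the product of the multiplicities
along its label sequence, where the first factor is reduced by the
number of children with that label which already lie in $A$. The class
is non-empty precisely if all factors are positive. The reduction is at
most $k<q$, so the labels and the reduction determine both pieces of
information. Corresponding classes are thus both empty or both
non-empty, and their sizes are congruent modulo $p$. By syntactic
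induction, matched tuples with $k$ further entries agree on formulae of
rank at most $q-k$. The case $k=0$ is the claim.

(b) If $S$ is periodic, then $Q_S$ is definable in some $\FO(\MOD_p)$,
and (a) applies. Conversely, for $S\subseteq\N^k$ consider
\[
\phi(x):=\exists y\exists z\bigl(Exy\wedge Exz\wedge Py\wedge\neg Pz
\wedge Q_Su(\psi_1,\ldots,\psi_k)\bigr),
\]
where $\psi_j:=P_ju\wedge((Eyu\wedge Pu)\vee(Ezu\wedge\neg Pu))$. The
two disjuncts exclude each other, so each count is a sum of two numbers
determined by the $1$-types of $y$ and $z$. Hence $\phi$ is
$\simC$-invariant.

For $\abar,\bbar\in\N^k$ take the tree whose root has two children
$y\in P$ and $z\notin P$, such that $y$ has $a_j$ children satisfying
just $P$ and $P_j$, and $z$ has $b_j$ children satisfying just $P_j$.
The root satisfies $\phi$ precisely if $\abar+\bbar\in S$.

Suppose that $\phi$ is equivalent to a formula with one-step
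modalities. Its truth value at the root is determined by the truth
values of its finitely many subformulae at $y$ and at $z$, and those at
$y$ depend only on $\abar$. So there are only finitely many sets
$S-\abar=\{\bbar\in\N^k:\abar+\bbar\in S\}$. For each unit vector
$\mathbf e_j$ there are then $t_j$ and $p_j\geq1$ with
$S-t_j\mathbf e_j=S-(t_j+p_j)\mathbf e_j$. Thus $S$ is periodic, with
$t=\max_jt_j$ and $p=\prod_jp_j$.
\end{proof}

The bound on the number of rounds in Theorem~\ref{tc}(b) cannot be
obtained by upgrading, even for first-order formulae.

\begin{prop}
In the forward and in the two-way setting, there is a first-order
sentence that is invariant under $\simG$ over finite structures, but
under no $\simG^\ell$. It is therefore not expressible in $\MLCG$.
\end{prop}

\begin{proof}
Let $\sigma$ say the following about relations $E,H$ and a proposition
$P$.
\begin{itemize}
\item[--] Exactly one world, the root, has no $E$-successor. Every
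other world has exactly one, its parent.
\item[--] A world $u$ has no children, or exactly two, $u0\notin P$ and
$u1\in P$.
\item[--] $H$ is the graph of a permutation $h$. If $u$ has children,
then so has $h(u)$, and $h(u0)=u1$ and $h(u1)=h(u)0$.
\end{itemize}
In a finite model, the $h$-orbit of a child is twice as long as that of
its parent. So every chain of parents ends in the root, and a world is
identified by the values of $P$ along its chain. For large $k$, all
worlds therefore have distinct $k$-types. In a $\simG$-equivalent
structure, the bijection that preserves $(k+1)$-types is then an
isomorphism. Thus $\sigma$ is invariant.

The pairs $(k,z)$ with $k\leq r$ and $z\in\mathbb Z/2^k\mathbb Z$ form a
model, with children $(k+1,2z)$ and $(k+1,2z+1)$ for $k<r$, and with
$h(k,z)=(k,z+1)$. Degrees in these models are bounded, and hence so is
the number of $\ell$-types for fixed $\ell$. For large $r$ there are
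$u\neq u'$ of the same $\ell$-type such that $h(u)$ and $h(u')$ also
have the same $\ell$-type. Exchange the values of $h$ at $u$ and $u'$.
By induction on $j\leq\ell$, this changes the $j$-type of no world.

The new structure violates $\sigma$, because $\sigma$ determines $h$
from $E$ and $P$. Indeed, $h$ permutes the non-roots and so fixes the
root, and its value at a parent determines its values at the children.
\end{proof}

\paragraph*{Remarks.}
The characterisation of basic modal logic is due to van
Benthem~\cite{Benthem}, and to Rosen~\cite{Rosen} for finite
structures. The graded versions are due to de~Rijke~\cite{deRijke} and
Otto~\cite{Otto}, whose upgrading strategy we have followed in
Section~2. The survey~\cite{KL} records the two-way first-order
version, and an extension to monadic second-order formulae that are
invariant under some $\simC^\ell$. These results all end in a logic
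that counts up to fixed thresholds. Monadic second-order logic under
ungraded bisimulation is treated in~\cite{CDK}. With global counting,
the first-order characterisation fails even for boundedly many
rounds~\cite{HW}, which answers a question raised in~\cite{Barcelo}.
Funk and Kojelis~\cite{FK} recover it when local counting is bounded.
Theorem~\ref{tc}(b) needs no such bound, at the price of counting terms
on the modal side.

The closest work on counting terms is by Grohe~\cite{Grohe}, and by
Grohe and Rosenbluth~\cite{GR}. The latter show that the modal and the
guarded fragment of $\FOC$ are equally expressive over labelled
undirected graphs. Their starting point is a syntactic fragment, while
Theorem~\ref{main} starts from an arbitrary invariant formula. The idea
of hashing modulo small primes inside the modal fragment comes from
their work, and short random codes for colour refinement appear
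in~\cite{Aamand}. Sums of inverses as fingerprints of multisets are
borrowed from~\cite{Haboeck}. Lemma~\ref{global} is in the spirit of
the inversion of two-variable counting invariants
in~\cite{OttoBook,KSS}. Those constructions start from a stable
colouring; here the colouring need not be stable, and the construction
has to be carried out with bounded sums. Theorem~\ref{onestep}(a) is a
routine extension of the argument in~\cite{Otto}.

We make no claim about infinite structures, and we do not know whether
depth $\ell$ suffices in Theorem~\ref{tc}(b). Extending
Theorem~\ref{main} to order-invariant formulae would separate $\TC$
from $\mathsf{NL}$, since reachability of $P$ is invariant under
$\simC$ but under no $\simC^\ell$.

\end{document}
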